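# Emergence of a foveal capture zone: A critical eccentricity in Linsker's linear network with arbors proportional to eccentricity

Claude

*Autonomous unpublished manuscript*

## Abstract

Davey, Grayden and Burkitt (2018) extended Linsker's three-layer network by making the arbor radius of second-layer cells proportional to eccentricity, and computed third-layer receptive fields numerically as leading eigenfunctions. This paper asks whether a leading eigenfunction exists. We treat the linear learning equation in the continuous limit, with a non-positive homeostatic constant $k_2$. The covariance is first diagonalised in closed form. The full equation is then shown to have a sharp critical eccentricity: cells beyond it have a square-integrable leading eigenfunction, and cells inside it have none. As the slope $\sigma$ of the arbor radius tends to zero, the critical eccentricity is asymptotic to $\sigma s/(4\sqrt{E_1})$, uniformly in $k_2$. Here $s$ is the third-layer arbor radius and $E_1$ is the binding energy of a quantum particle at an edge dislocation. Finally, arbors are given a minimum radius, which is allowed to tend to zero. The leading eigenfunctions of all cells inside the critical eccentricity then approach, in $L^2$, one explicit pattern centred on the fovea. The outputs of these cells become perfectly correlated with each other, up to sign, and uncorrelated with those of cells outside.

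## 1 Introduction

Rate-based Hebbian plasticity can build structured receptive fields from unstructured activity. While the synaptic weights remain within their bounds the learning equation is linear, and the eigenfunction with the largest eigenvalue grows fastest. This eigenfunction is the usual prediction for the receptive field.

Linsker (1986) found by simulation that spatial opponent cells develop in the third layer of a feed-forward network with Gaussian arbors. MacKay and Miller (1990) explained this using the first few eigenfunctions, and showed that a negative homeostatic constant can put a bi-lobed eigenfunction in the lead. Wimbauer et al. (1998) derived Cartesian eigenfunctions. Arbors have the same size throughout a layer in these analyses, so the learning operator of a single cell is compact and has a leading eigenfunction.

Davey et al. (2018, 2022) derived the polar eigenfunctions of the uniform network. They also introduced a retina-like network in which arbor radius is proportional to distance from the centre of the layer. For this network they derived the covariance, calculated leading eigenfunctions numerically, and reported radial orientation tuning. Its spectrum does not appear to have been determined.

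Such a network has no length scale at its centre, which we call the fovea. Every octave of eccentricity supports the same correlated patterns, and infinitely many octaves lie within each third-layer arbor. A weight pattern near a cell's own position must compete with all of them. We determine where it wins, and what is selected where it loses.

The closest mathematical work concerns the one-dimensional Carleman kernel $1/(t+t')$. Howland (1992) studied the continuous spectrum of its weighted versions, and Yafaev (2014) gave conditions under which a perturbation has finitely many eigenvalues above that spectrum. De Bruijn and Wilf (1962) found the logarithmic correction to the norm of its truncations, which is related to the extreme eigenvalues of Toeplitz forms (Kac et al., 1953; Widom, 1961). The transition found here is driven by the displacement of a Gaussian arbor in two dimensions. It leads to the edge dislocation problem studied by Dasbiswas et al. (2010) and Amore and Fernández (2012).

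Section 2 specifies the model. Section 3 diagonalises the covariance, establishes the critical eccentricity, and evaluates it for small slope. Section 4 identifies the receptive field inside the critical eccentricity. Proofs are given in the appendices.

## 2 Methods

### 2.1 Network specification

Layers $A$, $B$ and $C$ are copies of $\mathbb R^2$, with the fovea at the origin. Write
$$G_S(x)=(\pi S)^{-1}e^{-|x|^2/S}.$$
As in Davey et al. (2018), the layer $B$ cell at $x$ has arbor radius $\sigma|x|$, where $\sigma>0$ is their $\sigma^{AB}$. Its connections from layer $A$ have density $G_{\sigma^2|x|^2}(z-x)$.

Layer $C$ cells have a common arbor radius $s=\sigma^{BC}$. By rotational symmetry, a cell at eccentricity $d\ge0$ may be placed at $(d,0)$. Its arbor is then
$$p(x)=\exp\left(-|x-(d,0)|^2/s^2\right).$$

### 2.2 Neuron model

Neurons are linear, layer $A$ activity is spatially uncorrelated, and the weights from $A$ to $B$ are equal. A rate fluctuation $f$ in layer $A$ produces the fluctuation
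$$Tf(x)=\int G_{\sigma^2|x|^2}(z-x)f(z)\,d^2z$$
in layer $B$. Up to a constant factor, the layer $B$ covariance is $Q=TT^*$, with kernel
$$Q(x,x')=\frac{1}{\pi\sigma^2(|x|^2+|x'|^2)}\exp\left(-\frac{|x-x'|^2}{\sigma^2(|x|^2+|x'|^2)}\right).\tag{1}$$
This is the expression for shared inputs derived by Davey et al. (2018).

A layer $C$ cell with weights $w$ has output fluctuation $\langle pw,Tf\rangle$, where the inner product is that of $L^2(\mathbb R^2)$. The outputs of two cells therefore have covariance $\langle pw,Qp'w'\rangle$.

### 2.3 Learning dynamics

We insert Eq. (1) into the eigenvalue problem of Davey et al. (2018), and absorb positive constants into the learning rate and $k_2$. The result is $Lw=\lambda w$, where
$$Lw(x)=p(x)\int\left(Q(x,x')+k_2\right)p(x')w(x')\,d^2x'.\tag{2}$$
Linsker's equation, which contains the arbor only once, has the same form after symmetrisation, with $s=\sqrt2\,\sigma^{BC}$.

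We assume $k_2\le0$ throughout. This includes the simplified equation, $k_2=0$, and the sign required to stabilise the mean weight. Weight bounds are not imposed. A *leading eigenfunction* is an eigenfunction in $L^2(\mathbb R^2)$ whose eigenvalue is the top of the spectrum of $L$.

## 3 Eigenfunctions of the eccentric network

### 3.1 Eigenfunctions of the covariance

The covariance commutes with rotations and dilations. It is therefore a convolution in log-polar coordinates, which are familiar from the retinotopic map (Schwartz, 1977). Its multiplier is calculated in Appendix A.

**Theorem 1.** *For $\nu\in\mathbb R$ and $m\in\mathbb Z$, the spiral grating $|x|^{-1+i\nu}e^{im\theta}$ is a generalised eigenfunction of $Q$, with eigenvalue*
$$\mu(\nu,m)=\frac{e^{-2/\sigma^2}}{\sigma^{2|m|+2}}\left|\frac{\Gamma(a)}{|m|!}\,{}_1F_1\left(a;|m|+1;\sigma^{-2}\right)\right|^2,\qquad a=\frac{|m|+1+i\nu}{2}.\tag{3}$$
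*These gratings diagonalise $Q$. There are no square-integrable eigenfunctions, and the spectrum is $[0,\Lambda]$, where*
$$\Lambda=\mu(0,0)=\frac{\pi}{\sigma^2}\,e^{-1/\sigma^2}I_0\!\left(\frac1{2\sigma^2}\right)^2.\tag{4}$$

### 3.2 Eigenfunctions of the full learning equation

A pattern confined to a small neighbourhood of the fovea sees the arbor as the constant $p(0)$, and has almost no summed weight on which $k_2$ can act. Such patterns attain growth rates arbitrarily close to
$$\lambda_*=p(0)^2\Lambda=\Lambda e^{-2d^2/s^2}.$$
Let $N(d)$ be the number of eigenvalues of $L$ above $\lambda_*$, counted with multiplicity. The following result is proved in Appendix C.

**Theorem 2.** *Let $\sigma,s>0$ and $k_2\le0$.*

*(a) For every $d$, the essential spectrum of $L$ is $[0,\lambda_*]$.*

*(b) There are finite eccentricities $0<d_1\le d_2\le\cdots$, tending to infinity, such that*
$$N(d)=\#\{n:d_n<d\}.$$
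*As functions of $k_2$, they satisfy $d_n(0)\le d_n(k_2)\le d_{n+1}(0)$.*

*(c) If $d>d_1$, a leading eigenfunction exists. If $d<d_1$, the top of the spectrum is $\lambda_*$ and there is no leading eigenfunction. In that case there is a constant $C$ such that, for all $w\in L^2(\mathbb R^2)$,*
$$\int\min\left(|x|^2/s^2,1\right)w^2\,d^2x\le C\,\langle w,(\lambda_*-L)w\rangle.\tag{5}$$

By Eq. (5), normalised weights in a cell with $d<d_1$ can approach the maximal growth rate only by concentrating at the fovea. We call the disc $d<d_1$ the *capture zone*. Part (b) shows that homeostasis can neither remove this zone nor extend it beyond $d_2(0)$.

### 3.3 Critical eccentricities for small slope

Consider the operator $-\Delta-\cos\theta/|z|$ on the plane, which describes a quantum particle in the strain field of an edge dislocation. Its binding energies are
$$E_n=\sup_{\substack{X\subset H^1(\mathbb R^2)\\ \dim X=n}}\ \inf_{0\ne\psi\in X}\frac{\int\left(|z|^{-1}\cos\theta\,\psi^2-|\nabla\psi|^2\right)d^2z}{\int\psi^2\,d^2z}.\tag{6}$$
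They are finite because $\int|z|^{-1}\psi^2\le2\|\psi\|\|\nabla\psi\|$. They are positive, as is seen by dilating test functions supported where $\cos\theta>0$. Appendix D shows that they determine the critical eccentricities.

**Theorem 3.** *Fix $s$ and let $\sigma\to0$. The following limits are uniform in $k_2\le0$.*

*(a) For each $n$,*
$$\frac{d_n}{\sigma s}\longrightarrow\frac1{4\sqrt{E_n}}.$$

*(b) For each fixed $d>0$,*
$$\sigma^2N(d)\longrightarrow d^2/s^2.$$

The published numerical value $E_1\approx0.138$ (Amore and Fernández, 2012; see also Dasbiswas et al., 2010) gives $d_1\approx0.67\,\sigma s$. This value is not used in the proofs. Part (b) says that about $(d/\sigma s)^2$ independent weight patterns outgrow the foveal ones.

## 4 Emergence of a common foveal receptive field

Biological arbors do not shrink to a point. We therefore give the layer $B$ cell at $x$ the radius $(\sigma^2|x|^2+\varepsilon^2)^{1/2}$, so that the covariance becomes
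$$Q_\varepsilon(x,x')=G_{\sigma^2(|x|^2+|x'|^2)+2\varepsilon^2}(x-x').$$
The corresponding learning operator $L_\varepsilon$ is compact. Denote its positive eigenvalues by $\lambda_1^\varepsilon\ge\lambda_2^\varepsilon\ge\cdots$, with real orthonormal eigenfunctions $w_n^\varepsilon$. Put
$$\ell=\log(s/\varepsilon),\qquad v=-\Lambda^{-1}\,\partial_\nu^2\mu(0,0)>0.$$
Every cell now has a leading eigenfunction. Appendix E shows that $d_1$ still separates two kinds of cell.

**Theorem 4.** *Fix $\sigma,s>0$, $k_2\le0$ and the positions of the cells, and let $\varepsilon\to0$.*

*(a) If $d<d_1$, then for each $n$,*
$$\lambda_n^\varepsilon=\lambda_*\left(1-\frac{v\pi^2n^2}{2\ell^2}+o(\ell^{-2})\right).\tag{7}$$
*With a suitable choice of sign, $\|w_n^\varepsilon-W_n\|\to0$, where*
$$W_n(x)=\frac{1}{\sqrt{\pi\ell}\,|x|}\sin\left(\frac{n\pi\log(s/|x|)}{\ell}\right)\quad\text{for }\varepsilon<|x|<s,\tag{8}$$
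*and $W_n=0$ elsewhere.*

*(b) If $d>d_1$, then $\lambda_1^\varepsilon$ tends to the largest eigenvalue of $L$. The distance from $w_1^\varepsilon$ to the corresponding eigenspace tends to zero.*

*(c) Give each cell its leading eigenfunction as weights. The correlation coefficient of the outputs of two cells with $d<d_1$ tends to $1$ in absolute value. That of a cell with $d<d_1$ and a cell with $d>d_1$ tends to $0$.*

The pattern $W_1$ is circularly symmetric about the fovea. It does not depend on the position of the cell, on $\sigma$, or on $k_2$. In particular, for any fixed $k_2\le0$ and small enough $\varepsilon$, the bi-lobed outcome of MacKay and Miller (1990) does not occur for a cell in the capture zone.

## 5 Discussion

Making arbor radius proportional to eccentricity changes the type of the learning spectrum. The discrete sequence of the uniform network is replaced by a band, with finitely many eigenvalues above it and none at small eccentricity. For a small minimum arbor radius, this divides layer $C$ into two regions. The cells of a central disc carry asymptotically the same signal, and this signal is uncorrelated with that of any fixed cell outside. The border is not present in the connectivity, which varies smoothly with position.

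The effect depends on the variance $Q(x,x)=1/(2\pi\sigma^2|x|^2)$, whose integral diverges logarithmically at the fovea. If the radius grew as $|x|^\alpha$ with $0\le\alpha<1$, or if every layer $B$ cell were normalised to unit variance, the learning operator would have finite trace and there would be no band.

The results concern the linear phase of learning, and saturation of the weights is not analysed. The limit in Theorem 4 requires $\log(s/\varepsilon)$ to be large, and the borderline $d=d_1$ is not treated. Convergence in $L^2$ controls responses to spontaneous activity, but need not control tuning curves for full-field gratings. The theorems therefore leave open the radial tuning reported by Davey et al. (2018, 2022), while identifying the eccentricities at which the continuous model has a leading eigenfunction on which to test it.

## Appendix

## A Derivation of the eigenfunctions of the covariance

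Choose a unit of length $x_0$, and write $x=x_0e^{t+i\theta}$, $r=e^t$ and $y=(t,\theta)$. The map $u\mapsto\psi=|x|u$ is unitary from $L^2(\mathbb R^2)$ onto $L^2$ of the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Integrals with no stated measure are taken over the cylinder with respect to $dt\,d\theta$. By Eq. (1), $Q$ becomes convolution with
$$q(t,\theta)=\frac1{2\pi\sigma^2\cosh t}\exp\left(-\frac{1-\cos\theta/\cosh t}{\sigma^2}\right),\tag{9}$$
whatever the choice of $x_0$.

Identify the plane with $\mathbb C$. Then $Tf(x)=\int G_{\sigma^2}(\xi-1)f(x\xi)\,d^2\xi$, so $T$ is also convolution with an integrable function on the cylinder. Its multiplier is
$$\begin{aligned}\tau(\nu,m)&=\int G_{\sigma^2}(\xi-1)\,|\xi|^{-1+i\nu}e^{im\arg\xi}\,d^2\xi\\&=\frac{2e^{-1/\sigma^2}}{\sigma^2}\int_0^\infty R^{i\nu}e^{-R^2/\sigma^2}I_{|m|}(2R/\sigma^2)\,dR\\&=\sigma^{-1-|m|+i\nu}e^{-1/\sigma^2}\sum_{j\ge0}\frac{\Gamma(j+a)\,\sigma^{-2j}}{j!\,(j+|m|)!}.\end{aligned}$$
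The last line follows by integrating the Bessel series term by term. Since $\mu=|\tau|^2$, this gives Eq. (3). The identity ${}_1F_1(\tfrac12;1;z)=e^{z/2}I_0(z/2)$ gives Eq. (4).

As $q>0$, we have $0\le\mu\le\int q=\Lambda$. Each $\mu(\cdot,m)$ is real analytic, because $q$ decays exponentially. It is also positive at $\nu=0$ and vanishes at infinity. Its level sets therefore have measure zero, and the range of $\mu$ has closure $[0,\Lambda]$. This proves Theorem 1. ∎

## B Estimates in log-polar coordinates

From here on, weight functions are real. Put $h=\sigma^2/2$, $\omega=(\nu,m)$ and
$$K(\psi)=\langle\psi,(\Lambda-Q)\psi\rangle=\tfrac12\iint q(y-y')\left(\psi(y)-\psi(y')\right)^2dy\,dy'.\tag{10}$$
In this appendix, the positive constants $c,C$ depend only on an upper bound for $\sigma$.

**Lemma 1.** *(i) $\Lambda-\mu(\omega)\ge c\min(\sigma^2|\omega|^2,1)$.*

*(ii) If $b\ge\min(\sigma,1)$ and $|y|\le2b$, then $\|\psi(\cdot+y)-\psi\|^2\le Cb^2K(\psi)/h$.*

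*(iii) As $\sigma\to0$, $\sigma^2q(\sigma y)$ converges to $(2\pi)^{-1}e^{-|y|^2/2}$, together with all its moments. Hence $\Lambda\to1$, and $(\Lambda-\mu(\omega))/(h|\omega|^2)\to1$ uniformly on bounded sets of non-zero $\omega$.*

*Proof.* We take $|\theta|\le\pi$. Then
$$c\min(|y|^2,1)\le1-\cos\theta/\cosh t\le|y|^2/2,\tag{11}$$
and the middle expression is $|y|^2/2+O(|y|^4)$. Part (iii) follows by dominated convergence and Taylor expansion of $\Lambda-\mu=\int q\,(1-\cos\omega\cdot y)$.

On the disc $|y|\le\min(\sigma,1)$ we have $q\ge c\sigma^{-2}$. Restricting the last integral to this disc gives (i). Part (ii) follows from (i) and Plancherel's theorem, since $|e^{i\omega\cdot y}-1|^2\le4\min(b^2|\omega|^2,1)$. ∎

**Lemma 2.** *Let $\rho,\delta>0$, and write $K=K(\psi)$.*

*(i) $\int_{r<\rho}(r/\rho)^{1/2}\psi^2\le C\left(K/h+\rho^{-2}\int r^2\psi^2\right)$.*

*(ii) $\int r\psi^2\le\delta K/h+C\delta^{-1}\int r^2\psi^2$.*

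*(iii) If $\min(\sigma,1)\le b\le1$, there is a subspace of codimension at most $Cb^{-2}$ on which $\int_{r<\rho}r\psi^2\le C\rho\, b^2K/h$.*

*Proof.* Let $a_j$ be the $L^2$ norm of $\psi$ on the band $S_j=\{\rho e^{-j}<r<\rho e^{1-j}\}$. Lemma 1(ii) with $b=1$ gives
$$|a_{j+1}-a_j|\le C(K/h)^{1/2}.\tag{12}$$
Thus $a_j^2\le2a_0^2+Cj^2K/h$, while $a_0^2\le\rho^{-2}\int r^2\psi^2$. Summing over $j\ge1$ with weights $e^{(1-j)/2}$ gives (i).

For (ii), use (i) where $r<\rho$, use $r\le r^2/\rho$ elsewhere, and take $\rho=\delta/C$.

For (iii) we use piecewise constant approximation, in the manner of Birman and Solomyak (1967). Let $b_j=be^{(j-1)/4}$, and let $j_0$ be the last index with $b_j\le1$. For $1\le j\le j_0$, cut $S_j$ into congruent rectangles with sides between $b_j/2$ and $b_j$, and require $\psi$ to have mean zero on each. This imposes at most $C\sum b_j^{-2}\le Cb^{-2}$ conditions. On each rectangle $R$,
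$$\int_R\psi^2=\frac1{2|R|}\iint_{R\times R}(\psi(y)-\psi(y'))^2\,dy\,dy'.$$
Summing over the rectangles and applying Lemma 1(ii),
$$a_j^2\le2b_j^{-2}\int_{|y|\le2b_j}\|\psi(\cdot+y)-\psi\|^2dy\le Cb_j^2K/h.$$
For $j>j_0$, Eq. (12) gives $a_j^2\le C(1+j-j_0)^2K/h\le Cb_j^2K/h$. Summing $\rho e^{1-j}a_j^2$ over $j\ge1$ proves (iii). ∎

## C Derivation of the critical eccentricities

### C.1 Essential spectrum

Let $\chi$ be the indicator of $t<0$. The function $p-p(0)\chi$ is $O(r)$ as $r\to0$ and decays rapidly as $r\to\infty$, so it is square integrable on the cylinder. So is $q$, and hence $(p-p(0)\chi)Q$ is Hilbert–Schmidt. The $k_2$ term has rank one. It follows that $L-p(0)^2\chi Q\chi$ is compact.

We have $0\le\chi Q\chi\le\Lambda$. For any point of $[0,\Lambda]$, take compactly supported approximate eigenfunctions of $Q$ and translate them towards $t=-\infty$. They become a weakly null sequence of approximate eigenfunctions of $\chi Q\chi$. Weyl's theorem on compact perturbations now gives Theorem 2(a).

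### C.2 Quadratic form

Put $\psi=|x|\,p\,w/p(0)$ and $V=2(|x|^2-2d|x|\cos\theta)/s^2$. Then $\|w\|^2=\int e^V\psi^2$ and $\langle w,(\lambda_*-L)w\rangle=p(0)^2D(\psi)$, where
$$D(\psi)=K(\psi)+\Lambda\int(e^V-1)\psi^2+|k_2|\,x_0^2\left(\int r\psi\right)^2.\tag{13}$$
By the min–max principle, $N(d)$ is the largest dimension of a subspace on which $D$ is negative definite. By density, it suffices to consider compactly supported $\psi$. If $d=0$, then $V\ge0$, so $N(0)=0$.

### C.3 Finiteness

Let $d>0$, $x_0=d$ and $\beta=d^2/s^2$, so that $V=2\beta(r^2-2r\cos\theta)$. Then $V\ge-2\beta$ and $e^V-1\ge-4\beta r$ everywhere, and $V\ge0$ for $r\ge2$.

Fix $M\ge1$ and $0<\eta<e^{-2\beta}/2$, and put $b=\min(M\sigma,1)$. On the subspace of Lemma 2(iii),
$$4\beta\Lambda\int_{r<\rho}r\psi^2\le C\beta\rho M^2K\le\eta K,$$
provided that $\rho<1/2$ is small enough. The required smallness is uniform for bounded $\sigma$.

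Let $\Omega=\{\rho<r<1/\rho\}$, and retain in Eq. (10) only pairs of points in $\Omega$. On the same subspace,
$$\frac{D(\psi)}{1-\eta}\ge\int_\Omega g\psi^2-\langle1_\Omega\psi,Q1_\Omega\psi\rangle,\qquad g=q*1_\Omega+\frac{\Lambda(e^V-1)}{1-\eta}.$$
When $g$ has a positive lower bound on $\Omega$, let $n(g)$ be the number of eigenvalues above $1$ of the compact operator $g^{-1/2}Qg^{-1/2}$ on $L^2(\Omega)$. We then have
$$N(d)\le Cb^{-2}+n(g).\tag{14}$$

To obtain such a lower bound, let $Z$ be the compact set $\{e^V\le9/10\}$. For small $\rho$ we have $q*1_\Omega\ge\Lambda/3$ on $\Omega$, so $g\ge\Lambda/3-\Lambda/5$ on $\Omega\setminus Z$. On $Z$, as $\rho\to0$, $g/\Lambda$ converges uniformly to $(e^V-\eta)/(1-\eta)>0$. Hence $N(d)<\infty$.

### C.4 Monotonicity

For $d>0$, now choose
$$x_0=\frac{\sigma^2s^2}{8d},\qquad E=\frac{\sigma^2s^2}{16d^2}.\tag{15}$$
The change of unit leaves $K$ unchanged, and Eq. (13) becomes
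$$D_E(\psi)=K(\psi)+\Lambda\int\left(e^{h(Er^2-r\cos\theta)}-1\right)\psi^2+\tfrac12hE|k_2|s^2\left(\int r\psi\right)^2.\tag{16}$$
Eccentricity now enters only through $E$. For compactly supported $\psi$, $D_E(\psi)$ is continuous and non-decreasing in $E$. The set of $E$ for which $N\ge n$ is therefore an open interval $(0,\hat E_n)$.

This interval is bounded. Indeed, $e^V-1\ge V$ gives
$$D_E(\psi)/h\ge K/h+\Lambda\int(Er^2-r\cos\theta)\psi^2,\tag{17}$$
which is non-negative for large $E$ by Lemma 2(ii).

The interval is also non-empty. Take an $n$-dimensional space of functions supported in $\{0<t<1,\ |\theta|<\pi/4\}$. By Theorem 1, $Q$ is positive definite on it. As $E\to0$,
$$D_E(\psi)\to\Lambda\int e^{-hr\cos\theta}\psi^2-\langle\psi,Q\psi\rangle.$$
Translating the space towards $t=+\infty$ makes the first term arbitrarily small and preserves the second. So $D_E$ is negative definite on a translate when $E$ is small.

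Set $d_n=\sigma s/(4\hat E_n^{1/2})$. Then $N(d)=\#\{n:d_n<d\}$, and Section C.3 implies $d_n\to\infty$. The last term of Eq. (16) is non-negative and has rank one, which gives the interlacing in $k_2$. This proves Theorem 2(b).

### C.5 Cells inside the critical eccentricity

If $0<d<d_1$, then $E>\hat E_1$ and $D_{\hat E_1}\ge0$. Hence
$$D_E\ge D_E-D_{\hat E_1}\ge\Lambda\int\left(1-e^{-h(E-\hat E_1)r^2}\right)e^V\psi^2.$$
This proves Eq. (5), first for compact supports and then by density.

Moreover, Eq. (17) and Lemma 2(ii) give $K\le D+K/2+C\int r^2\psi^2$. Since $r^2\le C\min(r^2,1)e^V$, Eq. (5) yields
$$K(\psi)\le CD(\psi).\tag{18}$$
For $d=0$, Eqs. (5) and (18) follow directly from Eq. (13).

Eq. (5) shows that $L\le\lambda_*$ and that $\lambda_*$ is not an eigenvalue. If instead $d>d_1$, then $1\le N(d)<\infty$, so the top of the spectrum is an isolated eigenvalue. This proves Theorem 2(c). ∎

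## D Derivation of the small-slope limits

### D.1 Critical eccentricities

We use the unit in Eq. (15), and show that $\hat E_n\to E_n$. With $z=re^{i\theta}$,
$$F_E(\psi):=\int\left(|\nabla_y\psi|^2+(Er^2-r\cos\theta)\psi^2\right)=\int\left(|\nabla_z\psi|^2+\Big(E-\frac{\cos\theta}{|z|}\Big)\psi^2\right)d^2z.$$
A point has zero capacity in the plane. Thus $C_c^\infty(\mathbb R^2\setminus\{0\})$ is dense in $H^1(\mathbb R^2)$, and $H^1(\mathbb R^2\setminus\{0\})=H^1(\mathbb R^2)$.

*Lower bound.* Let $0<E<E_n$. Then $F_E$ is negative definite on an $n$-dimensional space of smooth, compactly supported functions on the cylinder.

Choose $\phi\in C_c^\infty(1,2)$ with integral $1$, and put $\phi_j=e^{-t}\phi(t/j)/(2\pi j)$. Then $\int r\phi_j=1$, whereas $\phi_j\to0$ in $H^1(\mathbb R^2)$. For large $j$, replacing each $\psi$ by $\psi-(\int r\psi)\phi_j$ therefore preserves negative definiteness and removes the $k_2$ term from Eq. (16).

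On the resulting fixed space, $D_E/h\to F_E$ by Lemma 1(iii) and the bound $\Lambda-\mu\le Ch|\omega|^2$. Hence $\hat E_n>E$ for all small $\sigma$ and every $k_2\le0$.

*Upper bound.* Suppose that $\hat E_n>E>0$ along a sequence $\sigma\to0$, with arbitrary values of $k_2\le0$. For each $\sigma$, take an $n$-dimensional negative subspace, with a basis orthonormal for $\int r^2\psi^2$. By Eq. (17), each linear combination with a unit coefficient vector satisfies
$$K(\psi)/h+\Lambda E\le\Lambda\int r\cos\theta\,\psi^2.\tag{19}$$
Lemma 2(ii) then bounds $K/h$ uniformly.

Let $\zeta_\delta$ be a smooth probability density supported in $|y|\le\delta<1$. For fixed $\delta$ and $\sigma\to0$,
$$\|\psi-\zeta_\delta*\psi\|^2\le C\delta^2K/h,\qquad\|\nabla(\zeta_\delta*\psi)\|^2\le(1+o(1))K/h.$$
The first bound follows from Lemma 1(ii). The second uses Lemma 1(iii) at bounded frequencies, and Lemma 1(i) with the rapid decay of $\hat\zeta_\delta$ at high frequencies.

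By Rellich's theorem, the basis functions converge in $L^2_{\rm loc}$ along a subsequence. Fix a unit coefficient vector, and let $\psi_0$ be the limit of the corresponding combination. Letting $\sigma\to0$ and then $\delta\to0$ gives
$$\int|\nabla\psi_0|^2\le\liminf K/h,\qquad\int r^2\psi_0^2\le1.$$

For $R>1$ we have $\int_{r>R}r\psi^2\le1/R$, and Lemma 2(i) gives $\int_{r<1/R}r\psi^2\le CR^{-1/2}$. So the right side of Eq. (19) converges, and
$$\int r\cos\theta\,\psi_0^2-\int|\nabla\psi_0|^2\ge E.$$
In particular $\psi_0\ne0$. The limits thus span an $n$-dimensional subspace of $H^1(\mathbb R^2)$ on which the quotient in Eq. (6) is at least $E$. Hence $E\le E_n$, which proves Theorem 3(a). ∎

### D.2 Number of eigenvalues

We use the notation of Section C.3 and the moment method of Kac et al. (1953). Fix $\Omega$. Suppose that functions $g$, depending on $\sigma$, lie between two positive constants and converge locally uniformly inside $\Omega$ to a continuous function $g_0$. Then, for every integer $k\ge1$,
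$$h\operatorname{Tr}\left(g^{-1/2}Qg^{-1/2}\right)^k=h\int_{\Omega^k}\prod_{i=1}^k\frac{q(y_i-y_{i+1})}{g(y_i)}\,dy_1\cdots dy_k\longrightarrow\frac1{4\pi k}\int_\Omega g_0^{-k},$$
where $y_{k+1}=y_1$. To see this, substitute $y_i=y_1+\sigma y_i'$ for $i\ge2$. Eq. (11) supplies a Gaussian dominating function, and the $k$-fold convolution of the standard planar Gaussian equals $1/(2\pi k)$ at the origin.

The limits are the moments of the measure $(4\pi\lambda)^{-1}\,|\{y\in\Omega:g_0<1/\lambda\}|\,d\lambda$ on $(0,\infty)$, which has no atoms. The operators are non-negative and uniformly bounded, so polynomial approximation gives
$$h\,n(g)\longrightarrow\frac1{4\pi}\int_\Omega(-\log g_0)_+.\tag{20}$$

Restricting $D$ to functions supported in $\Omega$ gives $N(d)\ge n(\Lambda e^V)-1$. Applying Eq. (20) and enlarging $\Omega$,
$$\liminf hN(d)\ge\frac1{4\pi}\int(-V)_+.$$

For the reverse inequality use Eq. (14), with $\rho$ fixed and small enough that $Z$ lies inside $\Omega$. As $\sigma\to0$, we have $q*1_\Omega\ge\Lambda/3$ on $\Omega$, and $q*1_\Omega\to1$ locally uniformly inside it. So $g$ is bounded below as in Section C.3, and
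$$\limsup hN(d)\le\frac C{M^2}+\frac1{4\pi}\int\left(\log\frac{1-\eta}{e^V-\eta}\right)_+.$$
The integrand is at most $2e^{2\beta}(-V)_+$, so we may let $M\to\infty$ and $\eta\to0$. Finally,
$$\int(-V)_+=2\beta\int_{-\pi/2}^{\pi/2}\int_0^{2\cos\theta}(2\cos\theta-r)\,dr\,d\theta=2\pi\beta.$$
Thus $hN(d)\to\beta/2$. Neither bound involves $k_2$, and Theorem 3(b) follows. ∎

## E Receptive fields with a minimum arbor radius

Let $T_\varepsilon f=T(G_{\varepsilon^2}*f)$. Then $Q_\varepsilon=T_\varepsilon T_\varepsilon^*$, so $0\le Q_\varepsilon\le Q$ and $Q_\varepsilon\to Q$ strongly. Constants in this appendix do not depend on $\varepsilon$.

Define an isometry from $L^2(\mathbb R)$ onto the circularly symmetric functions in $L^2(\mathbb R^2)$ by
$$Jf(x)=(2\pi\ell)^{-1/2}|x|^{-1}f\left(\ell^{-1}\log(s/|x|)\right).$$

### E.1 Slowly varying weights

We first show that, for $\phi\in C_c^\infty(0,1)$,
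$$\left\|\ell^2(1-L_\varepsilon/\lambda_*)J\phi+\tfrac v2J\phi''\right\|\longrightarrow0.\tag{21}$$

For some $\delta>0$, $J\phi$ is supported in the annulus $\varepsilon e^{\delta\ell}\le|x|\le se^{-\delta\ell}$. On this annulus $p=p(0)+O(e^{-\delta\ell})$. Also $\langle p,J\phi\rangle=O(e^{-\delta\ell})$, by the Cauchy–Schwarz inequality.

Since $|\partial_SG_S|\le1/(\pi S^2)$,
$$|x||x'|\,\left|Q(x,x')-Q_\varepsilon(x,x')\right|\le\frac{C\varepsilon^2}{|x'|^2\cosh(t-t')}.$$
Young's inequality on the cylinder gives $\|(Q-Q_\varepsilon)J\phi\|=O(e^{-2\delta\ell})$.

Lastly, $\mu(\nu,0)=\Lambda(1-v\nu^2/2)+O(\nu^4)$, where $v=\Lambda^{-1}\int t^2q$. Therefore, in norm,
$$QJ\phi=\Lambda J\left(\phi+\frac{v}{2\ell^2}\phi''\right)+O(\ell^{-4}).$$
Substituting these estimates in the definition of $L_\varepsilon$ proves Eq. (21).

Now let $d<d_1$ and put $\gamma_n^\varepsilon=\ell^2(1-\lambda_n^\varepsilon/\lambda_*)$. Since $L_\varepsilon\le L\le\lambda_*$, we have $\gamma_n^\varepsilon\ge0$. Eq. (21) and the min–max principle give
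$$\limsup\gamma_n^\varepsilon\le v\pi^2n^2/2.\tag{22}$$

### E.2 Cells inside the capture zone

Let $w=w_n^\varepsilon$, $u=pw/p(0)$ and $\psi=|x|u$. By Eq. (22),
$$D(\psi)+\langle u,(Q-Q_\varepsilon)u\rangle=O(\ell^{-2}),$$
and both terms are non-negative. We have $|p/p(0)-1|\le C\min(|x|/s,1)$, so Eq. (5) gives
$$\|u-w\|+\|1_{|x|>s}\,u\|=O(\ell^{-1}).\tag{23}$$
Eq. (18) gives $K(\psi)=O(\ell^{-2})$, and hence
$$\langle u,(\Lambda-Q_\varepsilon)u\rangle=O(\ell^{-2}).\tag{24}$$

Next let $\chi$ be the indicator of $|x|<\varepsilon/\ell$. Bounding the operator norm by the Hilbert–Schmidt norm,
$$\|\chi T_\varepsilon\|^2\le\int_{|x|<\varepsilon/\ell}Q_\varepsilon(x,x)\,d^2x\le\frac1{2\ell^2}.$$
Together with Eq. (24) and $0\le\Lambda-Q_\varepsilon\le\Lambda$, this implies
$$\Lambda\|\chi u\|\le\|(\Lambda-Q_\varepsilon)u\|+\|\chi T_\varepsilon\|\,\|T_\varepsilon^*u\|=O(\ell^{-1}).\tag{25}$$

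Write the angular average of $u$ as $Jf_\varepsilon$. Lemma 1(i) and $K(\psi)=O(\ell^{-2})$ give
$$\|u-Jf_\varepsilon\|=O(\ell^{-1}),\qquad\int_{\mathbb R}\min(\nu^2,\ell^2)|\hat f_\varepsilon(\nu)|^2d\nu\le C.$$
By Eqs. (23) and (25), the norm of $f_\varepsilon$ outside $[0,1+\ell^{-1}\log\ell]$ tends to zero. The Kolmogorov–Riesz criterion therefore shows that every sequence $\varepsilon\to0$ has a subsequence along which $f_\varepsilon$ converges in $L^2(\mathbb R)$. The limit $f$ has norm $1$, lies in $H^1(\mathbb R)$, and vanishes outside $[0,1]$. Hence $f(0)=f(1)=0$.

Pass to a further subsequence along which $\gamma_n^\varepsilon\to\gamma$. Pairing Eq. (21) with $w_n^\varepsilon$ shows that $-\tfrac v2f''=\gamma f$ weakly on $(0,1)$. Thus
$$f=\pm\sqrt2\sin(j_n\pi\,\cdot),\qquad\gamma=v\pi^2j_n^2/2,$$
for a positive integer $j_n$, and $j_n\le n$ by Eq. (22).

Take a common subsequence for the first $n$ eigenfunctions. Their limits are orthogonal, so $j_1,\dots,j_n$ are distinct, which forces $j_n=n$. All subsequential limits agree up to sign, and Theorem 4(a) follows.

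### E.3 Cells outside the capture zone, and output correlations

If $d>d_1$, the largest eigenvalue $\lambda_1$ of $L$ is isolated and has finite multiplicity. Since $L_\varepsilon\le L$ and $L_\varepsilon\to L$ strongly, $\lambda_1^\varepsilon\to\lambda_1$. The inequality $\langle w_1^\varepsilon,Lw_1^\varepsilon\rangle\ge\lambda_1^\varepsilon$ and the spectral gap then give Theorem 4(b).

For a cell inside the zone, Eq. (23) and part (a) give $pw_1^\varepsilon=\pm p(0)W_1+o(1)$ in norm. Eq. (24) gives $\langle W_1,Q_\varepsilon W_1\rangle\to\Lambda$. The correlation coefficient of two such cells therefore tends to $1$ in absolute value.

Let $p'$ and $w'$ be the arbor and leading eigenfunction of a cell outside the zone. Because $k_2\le0$, its variance $\langle p'w',Q_\varepsilon p'w'\rangle$ is at least its leading eigenvalue, and so is bounded away from zero. By part (b), $Q_\varepsilon p'w'$ is precompact along every sequence $\varepsilon\to0$. By Eq. (8), $W_1$ tends weakly to zero. Hence $\langle W_1,Q_\varepsilon p'w'\rangle\to0$, which proves Theorem 4(c). ∎
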